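\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\fin}{\hfill$\Box$\medskip}
\begin{document}

\noindent{\Large Asymptotic Normality of Additive Regression Components in Continuous Time: a Proof without Blocks}

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Debbarh and Maillot stated a central limit theorem for the marginal integration estimator of an additive component of a strongly mixing process. We give a short and complete proof, which uses mixing only through the covariance inequality for bounded variables. Normality is obtained by differentiating a characteristic function with respect to time, and the estimated density is removed by Fourier inversion. Any mixing exponent $b>2$ suffices. The original statement needs three amendments, and we show that it is false if any one of them is left out.

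\section{Introduction}

Let $\Z_t=(\X_t,Y_t)$, $t\in\R$, be a measurable process with values in $\R^d\times\R$, observed on $[0,T]$. The $\Z_t$ have a common law, under which $\X_t$ has density $f$. Stationarity is not assumed. Fix a product $\C=\C_1\times\dots\times\C_d$ of compact intervals, with open $\delta$-neighborhood $\C^\delta$, and a measurable function $\psi$. In the additive model (see Stone \cite{Stone}),
\[
m_\psi(\x):=E(\psi(Y_t)\mid \X_t=\x)=\mu+\sum_{j=1}^d m_j(x_j),\qquad \x\in\C^\delta .
\]
Given densities $q_1,\dots,q_d$ on $\R$, one estimates $\eta_l(x_l)=m_l(x_l)-\int m_lq_l$ by marginal integration (see Linton and Nielsen \cite{LN}, Newey \cite{Newey} and, for mixing sequences, Camlong-Viot {\it et al.} \cite{CSV}). With kernels $K$ on $\R^d$ and $K_j$ on $\R$, bandwidths $g$ and $h$, and $K_{j,h}=h^{-1}K_j(\cdot/h)$, put
\begin{gather*}
\hat f_T(\x)=\frac1{Tg^d}\int_0^TK\Big(\frac{\x-\X_s}{g}\Big)ds,\qquad
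\widehat m_T(\x)=\frac1T\int_0^T\frac{\psi(Y_t)}{\hat f_T(\X_t)}\prod_{j=1}^dK_{j,h}(x_j-X_{t,j})\,dt,\\
\widehat\eta_{l,T}(x_l)=\int_{\R^{d-1}}\widehat m_T(\x)\prod_{j\ne l}q_j(x_j)\,dx_j-\int_{\R^d}\widehat m_T(\x)\prod_{j}q_j(x_j)\,dx_j .
\end{gather*}

The main result of Debbarh and Maillot \cite[Theorem 2]{DM} is the asymptotic normality of $\widehat\eta_{l,T}(x_l)$. Their sketch, the only proof we know of, combines big and small blocks with an almost sure uniform rate for $\hat f_T$, adapted from Bosq \cite{Bosq}. We need neither tool.

The blocks are replaced by the exact identity (\ref{identity}). It is a continuous time form of the Lindeberg method for dependent variables (see Rio \cite{Rio}, Neumann \cite{Neumann} and, closest to our setting, El Machkouri \cite{ElM}), with no auxiliary Gaussian variables and no Taylor remainders. Tikhomirov \cite{Tikh} and Bolthausen \cite{Bolt} also avoid blocks, by differentiating in the Fourier variable. The uniform rate is replaced by a moment computation based on Fourier inversion of $K$. This device is due to Parzen \cite{Parzen} (see Bierens \cite{Bierens} for dependent data and Zhou \cite{Zhou} for $V$-statistics).

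The theorem cannot be proved exactly as printed in \cite{DM}, and we amend it in three places.
\begin{enumerate}
\item A sign in the bias $b_l$ is corrected.
\item Since $\hat f_T$ can vanish, $\Var\widehat\eta_{l,T}(x_l)$ can be infinite. We keep the estimator unchanged, but compute the normalizing variance with $\hat f_T$ truncated from below. This is equivalent to the printed normalization whenever the latter is valid (Remark \ref{rem1}).
\item Continuity of $K$ is not enough, under any normalization. We assume that $K$ has an integrable Fourier transform, as every product of Lipschitz kernels does. We do not claim that this is the weakest possible condition; see also Remark \ref{rem2}.
\end{enumerate}
The three counterexamples are in the Appendix. The proofs do not depend on them.

\section{Hypotheses and Notations}

The labels follow \cite{DM}. A kernel of order $k$ has vanishing moments of degrees $1,\dots,k-1$.

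\begin{itemize}\setlength{\itemsep}{0pt}
\item[(C.1)] $\psi$ is bounded.
\item[(C.2)] $m_\psi$ is of class $C^k$, with $k\ge1$.
\item[(F.1)] $f$ is bounded, and positive on $\C^\delta$.
\item[(F.2)] $f$ is of class $C^{k'}$ on $\C^\delta$, with $k'>kd$.
\item[(K.1--2)] $K$ and the $K_j$ are bounded, have compact support and integrate to $1$.
\item[(K.3--4)] The $K_j$ have order $k$, and $K$ has order $k'$.
\item[(K.5)] $K(\x)=\int e^{\ii\zeta\cdot\x}\kappa(\zeta)\,d\zeta$ for some integrable $\kappa$.
\item[(Q.1)] Each $q_j$ is of class $C^k$ on $\R$ and vanishes outside $\C_j$.
\item[(D.1--2)] For $(s,t)$ outside a Borel set $\Gamma\subset\R^2$, the pair $(\X_s,\X_t)$ has a density which is bounded on $\C^\delta\times\C^\delta$, uniformly in $(s,t)$.
\item[(D.3)] The Lebesgue measure of $\Gamma\cap[0,T]^2$ is $\mathcal O(T)$.
\item[(H.1--2)] $g=c'(\log T/T)^{1/(2k'+d)}$ and $h=c_1T^{-1/(2k+1)}$, with $c',c_1>0$.
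\item[(A.1)] $\alpha(u)=\mathcal O(u^{-b})$ for some $b>2$.
\end{itemize}
Here $\alpha(u)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $t\ge0$, $A\in\sigma(\Z_s,s\le t)$ and $B\in\sigma(\Z_s,s\ge t+u)$. If $U$ and $V$ are bounded complex variables, measurable for these two (completed) $\sigma$-fields, the classical covariance inequality (see \cite[Chapter 1]{Bosq}), applied to real and imaginary parts, gives
\begin{equation}\label{cov}
|E(UV)-EU\,EV|\le16\,\alpha(u)\,\|U\|_\infty\|V\|_\infty .
\end{equation}

Apart from (K.5), all these conditions follow from those of \cite{DM}, where $b>7/2$ and a H\"older condition (F.3) on the derivatives of $f$ are also required. A compactly supported Lipschitz function on $\R$ satisfies (K.5) by the Plancherel identity and the Cauchy--Schwarz inequality, and (K.5) is preserved by tensor products and sums.

Fix $l$ and $x_l\in\C_l$, and take $T$ large. We write $A\lesssim B$ when $A\le cB$ with $c$ independent of $T$, and $\|\cdot\|_p$ for the norm of $L^p(P)$. Set
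\[
a=(Th)^{-1/2},\qquad
b_l(x_l)=\frac1{k!}\int u^kK_l(u)\,du\;\Big((-1)^km_l^{(k)}(x_l)-\int m_l\,q_l^{(k)}\Big).
\]
Then $a$ is a constant multiple of $h^k$. The condition $k'>kd$ is equivalent to $\frac{k'}{2k'+d}>\frac k{2k+1}$, and also to $\frac d{2k'+d}<\frac1{2k+1}$. Hence, for some $\varepsilon>0$,
\begin{equation}\label{rates}
a\lesssim h,\qquad \frac1{h\sqrt T}\lesssim\sqrt a,\qquad
\frac1{g^d\sqrt T}\lesssim T^{-\varepsilon}\sqrt a,\qquad
g^{k'}+\frac1{\sqrt{Tg^d}}\lesssim T^{-\varepsilon}a .
\end{equation}

For a function $G$ on $\R^d\times\R$, let $P_TG=T^{-1}\int_0^TG(\Z_t)\,dt$ and $\nu_TG=P_TG-EG(\Z_0)$. Define
\[
\bar q_j(z)=\int K_{j,h}(x-z)q_j(x)\,dx,\qquad
w(\z)=\big\{K_{l,h}(x_l-z_l)-\bar q_l(z_l)\big\}\prod_{j\ne l}\bar q_j(z_j).
\]
The weight $w$ vanishes outside the closure $\C'$ of $\C^{\delta/2}$, on which $f\ge c_0>0$, and
\begin{equation}\label{w}
\sup|w|\lesssim1/h,\qquad \int|w|\lesssim1 .
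\end{equation}
By Fubini's theorem, $\widehat\eta_{l,T}(x_l)$ is the first of the three averages
\[
\widehat\eta=P_T\Big(\frac{w\psi}{\hat f_T}\Big),\qquad
\eta^*=P_T\Big(\frac{w\psi}{\max(\hat f_T,1/\log T)}\Big),\qquad
\widetilde\eta=P_T\Big(\frac{w\psi}{f}\Big).
\]
The second is its truncated version, and the third corresponds to a known density. When the integral defining $\widehat\eta$ diverges, any value may be assigned to it.

\section{Results}

The first lemma collects standard moment bounds (compare \cite{Bosq,DM} for the variance). The second reduces everything to the case of a known density.

\begin{lemma}\label{moments}
Let $G$ be a complex Borel function with $|G|\lesssim1$, and put $G_t=G(\Z_t)-EG(\Z_t)$. Then
\begin{equation}\label{four}
\|\nu_TG\|_4\lesssim T^{-1/2}.
\end{equation}
Suppose also that $|G(\x,y)|\le\gamma(\x)$, where $\gamma$ vanishes outside $\C^\delta$ and $\int\gamma\lesssim\rho$. Then
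\begin{equation}\label{two}
E|G_sG_t|\lesssim\rho^2+\rho\,\mathbf 1_\Gamma(s,t)
\qquad\mbox{and}\qquad
\sup_{t\le T}E\Big|\int_0^tG_s\,ds\Big|^2\lesssim T\rho .
\end{equation}
The constants depend on $G$ only through those in the assumptions.
\end{lemma}
{\bf Proof:} We may take $G$ real. Let $t_1\le\dots\le t_4$ have successive gaps $u_1,u_2,u_3$. Apply (\ref{cov}) at the largest gap and, if this is the middle one, again to each of the two pairs. This gives
\[
|E(G_{t_1}G_{t_2}G_{t_3}G_{t_4})|\lesssim\alpha(\max_iu_i)+\alpha(u_1)\alpha(u_3).
\]
Therefore $E(T\nu_TG)^4\lesssim T\int_0^Tu^2\alpha(u)\,du+T^2(\int_0^\infty\alpha)^2\lesssim T^2$, which is (\ref{four}).

Next, $E|G(\Z_t)|\lesssim\rho$ by (F.1), and $E|G(\Z_s)G(\Z_t)|\lesssim\rho^2$ off $\Gamma$ by (D.1--2). The first part of (\ref{two}) follows. Together with (D.3) and (\ref{cov}), it gives the second:
\[
\iint_{[0,T]^2}|E(G_sG_t)|\,ds\,dt\lesssim T\rho+T\int_0^\infty\min(\rho^2,u^{-2})\,du=3T\rho .\tag*{$\Box$}
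\]

\begin{lemma}\label{plug}
Under the hypotheses of Section 2, $P(\widehat\eta\ne\eta^*)\to0$ and $\|\eta^*-\widetilde\eta\|_2=o(a)$.
\end{lemma}
{\bf Proof:} Let $D=\hat f_T-E\hat f_T$ and $R=\sup_{\C'}|\hat f_T-f|$. Taylor's formula, and (\ref{two}) with $\rho=g^d$, give
\begin{equation}\label{point}
|E\hat f_T(\x)-f(\x)|\lesssim g^{k'},\qquad\|D(\x)\|_2\lesssim(Tg^d)^{-1/2},
\end{equation}
uniformly in $\x\in\C'$. With $\chi_\zeta(\x)=e^{\ii\zeta\cdot\x/g}$, condition (K.5) separates $\x$ from the data:
\begin{equation}\label{fourier}
D(\x)=g^{-d}\int\chi_\zeta(\x)\,\nu_T(\chi_{-\zeta})\,\kappa(\zeta)\,d\zeta .
\end{equation}
By Minkowski's inequality, (\ref{four}) and (\ref{rates}),
\begin{equation}\label{R}
\|R\|_4\lesssim g^{k'}+g^{-d}T^{-1/2}\lesssim T^{-\varepsilon}\sqrt a .
\end{equation}
Since $\widehat\eta=\eta^*$ when $R\le c_0/2$, the first assertion follows.

On $\C'$ we have
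\[
\Big|\frac1{\max(\hat f_T,1/\log T)}-\frac1f+\frac{\hat f_T-f}{f^2}\Big|\lesssim\min(R,R^2)\log T .
\]
Indeed, if $R\le c_0/2$ the left side equals $(\hat f_T-f)^2/(\hat f_Tf^2)$, and otherwise it is $\lesssim\log T+R$. Put $H=w\psi/f^2$ and $W=\big|\nu_T|w|\big|$, so that $P_T|w|\lesssim1+W$. Then
\[
|\eta^*-\widetilde\eta|\lesssim|P_T(HD)|+g^{k'}(1+W)+(R^2+RW)\log T .
\]
By (\ref{w}) and (\ref{four}), $\|W\|_4\lesssim h^{-1}T^{-1/2}\lesssim\sqrt a$. So (\ref{rates}), (\ref{R}) and the Cauchy--Schwarz inequality show that the last two terms are $o(a)$ in $L^2$. For the first term, (\ref{fourier}) yields
\[
P_T(HD)=\int\frac{w\,m_\psi}{f}(\x)\,D(\x)\,d\x+g^{-d}\int\nu_T(H\chi_\zeta)\,\nu_T(\chi_{-\zeta})\,\kappa(\zeta)\,d\zeta .
\]
Use (\ref{w}) and (\ref{point}) in the first integral, and (\ref{four}) for both random factors in the second:
\[
\|P_T(HD)\|_2\lesssim\frac1{\sqrt{Tg^d}}+\frac1{h\sqrt T}\cdot\frac1{g^d\sqrt T}\lesssim T^{-\varepsilon}a .\tag*{$\Box$}
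\]

\begin{theorem}\label{mse}
Under the hypotheses of Section 2, $E(\eta^*-\eta_l(x_l))^2=\mathcal O(T^{-2k/(2k+1)})$.
\end{theorem}
{\bf Proof:} By Lemma \ref{plug}, only two facts are needed:
\begin{align}
&\Var\widetilde\eta\lesssim a^2,\label{var}\\
&E\widetilde\eta=\eta_l(x_l)+h^kb_l(x_l)+o(a).\label{bias}
\end{align}
{\it Proof of (\ref{var}):} Apply (\ref{two}) to $G=hw\psi/f$. By (\ref{w}), we may take $\rho=h$.

\noindent{\it Proof of (\ref{bias}):} We have $E\widetilde\eta=\int w\,m_\psi$. The first factor of $w$ has integral $0$ and the others have integral $1$. Hence $\mu$ and the $m_j$ with $j\neq l$ drop out, and
\begin{equation}\label{mean}
E\widetilde\eta=(K_{l,h}*m_l)(x_l)-\int(K_{l,h}*m_l)\,q_l .
\end{equation}
By Taylor's formula, $K_{l,h}*m_l=m_l+\frac{(-h)^k}{k!}\,m_l^{(k)}\int u^kK_l(u)\,du+o(h^k)$ uniformly on $\C_l$. Finally, $(-1)^k\int m_l^{(k)}q_l=\int m_lq_l^{(k)}$ by integration by parts.\fin

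To normalize the estimator we use the nondegeneracy condition of \cite{DM}, in the form
\[
(\mathcal V)\qquad\liminf_{T\to\infty}Th\,V_T>0,\qquad\mbox{where }V_T=\Var\eta^* .
\]

\begin{theorem}\label{clt}
Under the hypotheses of Section 2 and $(\mathcal V)$, for $1\le l\le d$ and $x_l\in\C_l$,
\[
\frac{\widehat\eta_{l,T}(x_l)-\eta_l(x_l)-h^kb_l(x_l)}{\sqrt{V_T}}\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,1).
\]
One may replace $\widehat\eta_{l,T}(x_l)$ by $\eta^*$, and one may replace $V_T$ by $\Var\widetilde\eta$.
\end{theorem}
{\bf Proof:} With $G=hw\psi/f$ again, put
\[
\xi_t=a\{G(\Z_t)-EG(\Z_t)\},\qquad S_t=\int_0^t\xi_s\,ds,\qquad v(t)=ES_t^2\qquad(0\le t\le T).
\]
As $Tha^2=1$, we have $aS_T=\widetilde\eta-E\widetilde\eta$, and (\ref{two}) gives
\begin{equation}\label{xi}
|\xi_t|\lesssim a\lesssim h,\qquad E|\xi_s\xi_t|\lesssim\frac{h+\mathbf 1_\Gamma(s,t)}T,\qquad v(t)\lesssim1 .
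\end{equation}
By Lemma \ref{plug} and (\ref{bias}), the numerator in the theorem equals $a(S_T+o_P(1))$, for $\widehat\eta$ as well as for $\eta^*$. Lemma \ref{plug} also gives $\sqrt{V_T}=a(\sqrt{v(T)}+o(1))$, so $(\mathcal V)$ means that $\liminf v(T)>0$. It remains to see that $S_T/\sqrt{v(T)}$ is asymptotically standard normal. By L\'evy's continuity theorem, this follows from
\begin{equation}\label{cf}
Ee^{\ii uS_T}-e^{-u^2v(T)/2}\longrightarrow0\quad\mbox{uniformly for bounded }u .
\end{equation}
{\it Proof of (\ref{cf}):} Let $e_t=e^{\ii uS_t}$, with $e_t=1$ for $t<0$, and let $\varphi(t)=Ee_t$. The paths of $S$ are Lipschitz, so $e_t=1+\ii u\int_0^t\xi_se_s\,ds$. The functions $\varphi$ and $v$ are Lipschitz too. Since $E\xi_t=0$, for almost every $t$ we get
\[
\varphi'(t)=\ii uE(\xi_te_t)=-u^2\int_0^tE(\xi_t\xi_se_s)\,ds,\qquad v'(t)=2\int_0^tE(\xi_t\xi_s)\,ds .
\]
Integrating the derivative of $e^{u^2v/2}\varphi$, we obtain
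\begin{equation}\label{identity}
e^{u^2v(T)/2}\varphi(T)-1=-u^2\int_0^T\!\!\int_0^te^{u^2v(t)/2}\,\Delta(s,t)\,ds\,dt,
\end{equation}
where $\Delta(s,t)=E\big[\xi_t\xi_s\{e_s-\varphi(t)\}\big]$.

Let $p=h^{-2/b}$. If $t-s>p$, then (\ref{cov}) separates the centered variable $\xi_t$ from the other factors, and $|\Delta(s,t)|\lesssim a^2\alpha(t-s)$. If $t-s\le p$, then by (\ref{xi}) the factor $e_s-\varphi(t)$ differs by $\mathcal O(ph)$ from the centered variable $e_{s-p}-\varphi(s-p)$, which (\ref{cov}) separates from $\xi_t\xi_s$. In this case $|\Delta(s,t)|\lesssim ph\,E|\xi_s\xi_t|+a^2\alpha(p)$. By (\ref{xi}), (D.3) and (A.1), the modulus of (\ref{identity}) is therefore
\[
\lesssim ph\,(ph+1)+Ta^2p^{1-b}=ph\,(ph+2).
\]
Since $ph=h^{1-2/b}\to0$, this proves (\ref{cf}).\fin

\begin{remark}\label{rem1}\rm
Let $V_T'$ be any deterministic normalization with $\liminf ThV_T'>0$. By (\ref{cf}), the statistic normalized by $\sqrt{V_T'}$ has characteristic function $\exp(-u^2V_T/2V_T')+o(1)$. So it tends to $\mathcal N(0,1)$ if and only if $V_T/V_T'\to1$. In particular, Theorem \ref{clt} gives the conclusion with $V_T'=\Var\widehat\eta$ whenever that conclusion is true.
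\end{remark}

\begin{remark}\label{rem2}\rm
Condition (K.5) enters only in Lemma \ref{plug}. The argument of \cite{DM} relies instead on the uniform rate $R=\mathcal O(g^{k'})$. Whenever this rate holds, even just in probability, $\widehat\eta-\widetilde\eta=\mathcal O_P(R\,P_T|w|)=o_P(a)$. The proof above then gives Theorem \ref{clt} with $V_T=\Var\widetilde\eta$, without (K.5).
\end{remark}

\section*{Appendix: counterexamples to the unamended statement}

{\bf 1. The sign.} In \cite{DM}, the term $\int m_lq_l^{(k)}$ enters $b_l$ with a plus sign. Let $m_l(z)=z^k+\mbox{const}$ near $\C_l$. Then $K_{l,h}*m_l-m_l$ is constant on $\C_l$, so $E\widetilde\eta=\eta_l(x_l)$ by (\ref{mean}). The printed formula gives instead the bias $2(-h)^k\int u^kK_l(u)\,du$, which has the order of the standard deviation.

\medskip\noindent{\bf 2. The variance.} Take $d=1$, $\psi=\mathrm{sign}$ and $\Z_t=(U_{\lceil t\rceil},U'_{\lceil t\rceil})$, where all $U_i,U_i'$ are independent standard normal variables. Let $K$ be Lipschitz of order $k'\ge3$, so that it takes both signs. Conditioning on the $U_i$ gives
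\[
E\widehat\eta^{\,2}\ge T^{-2}E\big[w(U_1)^2/\hat f_T(U_1)^2\big].
\]
For fixed $U_1$ and large $T$, $\hat f_T(U_1)$ is a Lipschitz function of $U_2,\dots,U_{\lceil T\rceil}$ which takes both signs. It thus has a zero on each member of an open family of parallel segments, and its inverse square is not integrable on any of them. Hence $\widehat\eta$ has no finite variance.

\medskip\noindent{\bf 3. The kernel.} For $d=k=1$ and $k'=2$, we construct a process and a continuous kernel $K\ge0$ which satisfy all the hypotheses of \cite{DM}, and for which the numerator in Theorem \ref{clt} is negative with probability tending to $1$ along a sequence $T_n$. The process has a fixed marginal law but, as \cite{DM} allows, is not stationary.

\medskip\noindent{\it A law on the torus.} On $(\R/2\pi\mathbb Z)^N$ put $\theta_{ij}=\lambda\cos(u_i-u_j)$. Let $Q_\lambda$ have density proportional to $\prod_{i<j}(1+\cos\theta_{ij})$ on the set where $|\sin(u_i-u_j)|\ge\lambda^{-1/2}$ for all $i<j$, and zero elsewhere. Its marginals are uniform, by rotation invariance. For fixed $N$ and $\lambda\to\infty$, we claim:
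\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] the $u_i$ and the $\theta_{ij}$ mod $2\pi$ $(i<j)$ converge jointly in law to independent variables, the latter with density $(1+\cos\theta)/2\pi$;
\item[(b)] the $\alpha$-coefficient between $(u_1,\dots,u_i)$ and $(u_{i+1},\dots,u_N)$ tends to $0$;
\item[(c)] the density of each pair $(u_i,u_j)$ is eventually at most $3$ times the uniform one.
\end{itemize}
The Fourier coefficients of $u\mapsto e^{\ii z\cos u}$ are $\ii^nJ_n(z)$, and the Bessel functions satisfy $|J_n(z)|\le|z|^{-1/3}$ for all $n$ (see \cite{Landau}). By Parseval's identity, $\iint A(u)B(u')e^{\ii z\cos(u-u')}du\,du'\to0$ as $|z|\to\infty$, uniformly over $|A|,|B|\le1$. Expand the product defining $Q_\lambda$ into monomials $\exp(\ii\sum n_{ij}\theta_{ij})$. A monomial with $n_{ij}\ne0$ then has integral $o(1)$ against any product of two bounded factors, one free of $u_i$ and the other free of $u_j$. The excluded set has measure $o(1)$.

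Testing against characters now gives (a). Testing against product sets gives (b), since the monomials with no pair across the cut sum to a product density. For (c), fix $u_1,u_2$ with $|\sin(u_1-u_2)|\ge\lambda^{-1/2}$ and integrate the full product over the other variables. Monomials with $n_{ij}\neq0$ for some $j>i>2$ are negligible, as before. In the others, the average over $u_j$, $j>2$, is $J_0(\lambda|n_{1j}e^{\ii u_1}+n_{2j}e^{\ii u_2}|)$. Its argument is at least $\lambda^{1/2}$ unless $n_{1j}=n_{2j}=0$. What remains is $1+\cos\theta_{12}+o(1)$, uniformly.

\medskip\noindent{\it The process.} Integers $0=T_0<T_1<\cdots$ and numbers $\lambda_n$ will be chosen in the order $T_1,\lambda_1,T_2,\lambda_2,\dots$ Let the vectors $(U_i)_{T_{n-1}<i\le T_n}$ be independent with laws $Q_{\lambda_n}$, where $U_i\in[-\pi,\pi)$. For $i\le0$ take independent uniform $U_i$. Let $\Phi$ be bounded, odd and increasing, equal to the identity on $[-2,2]$, and such that $\Phi(U_i)$ has a continuous density. Put
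\[
X_t=\Phi(U_{\lceil t\rceil}),\qquad Y_t=X_t+U'_{\lceil t\rceil},
\]
with independent noise variables $U_i'$ uniform on $[-1,1]$. Let $\psi$ be bounded and equal to the identity on the range of $Y_t$. Take $\C=[-1,1]$, $\delta=1$, $q_1$ even and $x_1=1$. Then $f=1/2\pi$ on $\C^\delta$, $m_\psi(x)=x$ and $\eta_1(x_1)=1$.

We take $\lambda_n$ so large that (c) holds and the coefficients in (b) are at most $e^{-T_n}$. Then (D.1)--(D.3) of \cite{DM} hold with $\Gamma=\{|s-t|\le1\}$. Moreover $\alpha(u)\le e^{-u}$ for $u\ge1$, because past and future share at most one of the independent vectors, whose length must exceed $u$.

\medskip\noindent{\it The kernel.} Let $L_0$ be a smooth even density with compact support and $L_0(0)>0$. Let $\varepsilon_n=2^{-n^2}$, and let $g_n,h_n$ be the bandwidths at time $T_n$. Define
\[
L_n(z)=\beta_nL_{n-1}(z)\big\{1+\varepsilon_n\cos(\lambda_n\cos(g_nz))\big\},
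\]
where $\beta_n$ makes $\int L_n=1$. By the Riemann--Lebesgue lemma, $|\beta_n-1|\le\varepsilon_n^2$ for $\lambda_n$ large. Then $L_n$ converges uniformly to a continuous even density $K\lesssim L_0$, with $K(0)>0$ and $K=(1+o(\varepsilon_n))L_n$.

Condition $(\mathcal V)$ holds, for $\widehat\eta$ as for $\eta^*$. Indeed, with probability tending to $1$, we have $\hat f_T\lesssim1$ on $\C'$ by (\ref{R}) for $L_0$, and $P_Tw^2\gtrsim1/h$ by (\ref{two}). On this event the noise alone gives a conditional variance $\gtrsim1/(Th)$.

\medskip\noindent{\it The failure.} At time $T=T_n$, if $|X_i|\le3/2$, then $\hat f_T(X_i)=(1+o(\varepsilon_n))F_i$, where
\[
F_i=\frac1{T_ng_n}\sum_{j=1}^{T_n}L_{n-1}\Big(\frac{U_i-U_j}{g_n}\Big)(1+\varepsilon_n\cos\theta_{ij}),\qquad\theta_{ij}=\lambda_n\cos(U_i-U_j).
\]
Let $i>T_{n-1}$. The terms with $j=i$ or $j\le T_{n-1}$ are uniformly negligible as $T_n\to\infty$. Under the limit law in (a), the other terms are independent given $U_i$, and $E\cos\theta_{ij}=1/2$. As $Tg^2/\log T\to\infty$, Hoeffding's inequality and a union bound apply. So we can choose $T_n$, and then $\lambda_n$ by (a), such that with probability at least $1-\varepsilon_n$,
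\[
|2\pi F_i-1-\varepsilon_n/2|<\varepsilon_n^2\qquad\mbox{whenever }T_{n-1}<i\le T_n\mbox{ and }|X_i|\le3/2 .
\]
We also require $h_n+T_{n-1}g_n\le\varepsilon_n^2$. Since $\hat f_T(X_i)\ge K(0)/(T_ng_n)$, the indices $i\le T_{n-1}$ contribute $\mathcal O_P(T_{n-1}g_n)$ to $\widehat\eta$, and the same bound holds for $\widetilde\eta$. Finally, $P_T|w|=\mathcal O_P(1)$, and $\widetilde\eta=1+\mathcal O_P(h_n)$ by (\ref{var}) and (\ref{bias}), which do not involve $K$. Therefore
\[
\widehat\eta-\eta_1(x_1)-h_nb_1(x_1)=\frac{\widetilde\eta}{1+\varepsilon_n/2}-1+o_P(\varepsilon_n)=-\frac{\varepsilon_n}2+o_P(\varepsilon_n).
\]
No positive normalization can make this converge to $\mathcal N(0,1)$.

\end{document}
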